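# Logarithmic Regret under Randomized Ranks: A Short Proof without Learning the Channel Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the policy $\rho^{\mathrm{RAND}}$ of Anandkumar, Michael and Tang, each cognitive user holds a rank, senses the channel whose upper confidence index has that rank, and redraws the rank after a collision. We give a short, self-contained proof that the expected time in poor channels, the expected number of collisions and the sum regret are all $O(\log n)$ over $n$ slots. The assumptions are those of the original analysis: a known number of users, at least as many channels as users, perfect sensing, and independent i.i.d. channels with distinct positive mean availabilities. The proof rests on one observation: outside a logarithmic expected number of slots, a user who keeps its rank also keeps its channel.

**Index Terms:** cognitive medium access, multi-armed bandits, collisions, logarithmic regret.

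## I. Introduction

A cognitive radio network has $U$ secondary users competing for $C$ channels that primary users occupy at random. A secondary user senses one channel per slot, does not know how often each channel is free, and cannot talk to the other users. Throughput is therefore lost in two ways: users select poor channels, and they select the same channel.

Anandkumar, Michael and Tang [1] proposed the fully distributed policy $\rho^{\mathrm{RAND}}$ for this problem. Their main theorem states that both losses are logarithmic in the number of slots. The first loss yields to a standard bandit argument. The difficulty lies in the collisions.

### A. Summary of Results

We prove this theorem for the unmodified policy, with explicit constants, for all $C\ge U$. We need the $U$ largest availabilities to be positive, distinct, and larger than the rest. This follows from the assumption of distinct availabilities in $(0,1)$ made in the full version [2] of [1]. Collisions need only be detected on free channels. The pre-allocation policy and the lower bound in [1] are separate results, which we do not treat.

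The proof has three steps.

1. Call a slot *good* if all confidence intervals are valid and every user selects a channel it has sampled often. The expected number of other slots is $O(\log n)$.
2. Between consecutive good slots all indices move very little, and hence so does the $w$-th highest. A user who keeps rank $w$ must then stay on its channel.
3. A redraw separates all users with probability bounded below, however each of them orders the channels. By step 2, they remain separated while the slots remain good.

### B. Related Work

The only earlier proof of the collision bound known to us is the one outlined in [1] and detailed in [2]. It bounds the absorption time of a Markov chain on $\binom{2U-1}{U}$ states that describes users with perfect knowledge. It then bounds the number of slots in which some user's indices order the top $U$ channels wrongly, and combines the two. The time in poor channels and the regret require further estimates.

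Our proof needs neither the chain nor the ordering bound, and one count of slots gives all three conclusions. Avoiding the ordering bound also matters for correctness. That bound [2, Lemma 3] fails for $U=C=2$, a case admitted in [2], as the Appendix shows. The example plays no part in our proof.

Several ingredients come from earlier work. Dividing time into good and bad periods, and paying a constant expected number of collisions per good period, is the plan of [1], [2]. We change what "good" means. The confidence estimate is that of Auer, Cesa-Bianchi and Fischer [3]. Besson and Kaufmann [4] control collisions by counting channel switches, and counting free channels after a redraw is familiar from the musical chairs analysis of Rosenski, Shamir and Szlak [5].

The collision bound in [4] concerns a different policy, MCTopM, which holds on to a channel by design. For $\rho^{\mathrm{RAND}}$, that paper bounds the selections of poor channels. Gai and Krishnamachari [6] also change the policy, adding lower confidence bounds so that a user learns the $w$-th best channel. Our contribution is step 2, which shows that $\rho^{\mathrm{RAND}}$ already holds on to its channels, together with its use in step 3.

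*Organization:* Section II gives the model and recalls the confidence estimate. Section III states and proves the theorem, and Section IV concludes.

## II. System Model & Recap of Bandit Results

### A. Primary and Cognitive Networks

There are $U$ users and $C\ge U$ channels. Channel $i$ is free in each slot with probability $\mu_i$, independently across slots and channels. For the analysis, label the channels so that $\mu_1\ge\dots\ge\mu_C$, and set $\mu_{C+1}:=0$. Channels $1,\dots,U$ are *$U$-best* and the others are *$U$-worst*. We assume
$$
\Delta:=\min_{1\le k\le U}(\mu_k-\mu_{k+1})>0. \tag{1}
$$

In every slot, each user selects one channel, observes whether it is free, and transmits if it is. A user is *colliding* if another user selects the same channel. A transmission succeeds exactly when its user is not colliding. Feedback reports failed transmissions, so a collision is *detected* exactly when the shared channel is free.

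### B. Problem Formulation

Let $T_{i,j}(n)$ be the number of slots up to $n$ in which user $j$ selects channel $i$. Let $M(n)$ be the number of pairs $(j,t)$ with $t\le n$ such that user $j$ is colliding on a $U$-best channel in slot $t$, whether or not this is detected. If $S(n)$ is the expected number of successful transmissions, the regret is
$$
R(n):=n\sum_{k=1}^U\mu_k-S(n).
$$

### C. The $g$-statistic

Let $\overline X_{i,j}(s)$ be the mean of user $j$'s first $s$ observations of channel $i$. The index, or $g$-statistic, used in slot $t$ is
$$
g_j(i;t):=\overline X_{i,j}\big(T_{i,j}(t-1)\big)+\sqrt{\frac{2\log t}{T_{i,j}(t-1)}} .
$$

The selections in a slot are independent of the channel states in that slot. Hence a user's successive observations of channel $i$, padded with independent copies if there are only finitely many, are i.i.d. with mean $\mu_i$.

Hoeffding's inequality [7] states that the mean of $s$ i.i.d. $[0,1]$-valued variables differs from its expectation by more than $x$ with probability at most $2e^{-2sx^2}$. Take $x=\sqrt{2\log t/s}$ and sum over the values $1\le s<t$. Once user $j$ has sensed channel $i$, the inequalities
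$$
0\le g_j(i;t)-\mu_i\le 2\sqrt{\frac{2\log t}{T_{i,j}(t-1)}} \tag{2}
$$
therefore fail in slot $t$ with probability at most $2t^{-3}$. We use no other outside result.

## III. Distributed Learning and Randomized Allocation

### A. The Policy $\rho^{\mathrm{RAND}}$

In slots $1,\dots,C$, each user senses every channel once. User $j$ enters slot $C+1$ with an arbitrary rank $w_j\in\{1,\dots,U\}$. In each slot $t>C$ it acts as follows.

- It selects the channel with the $w_j$-th highest index $g_j(\cdot\,;t)$, breaking ties by any fixed order.
- If it detects a collision, it draws a new $w_j$ uniformly from $\{1,\dots,U\}$, independently of everything else. Otherwise it keeps $w_j$.

### B. Regret under $\rho^{\mathrm{RAND}}$

**Theorem (Logarithmic Regret).** *In the model of Section II, assume (1) and let all users follow $\rho^{\mathrm{RAND}}$. For $n\ge2$, put*
$$
\Lambda(n):=UC\left(\frac{32\log n}{\Delta^2}+2\right),\qquad p:=\mu_U^{U/2}\,\frac{U!}{U^U}.
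$$
*Then, for every user $j$,*
$$
\mathbb E\Big[\sum_{i\in U\text{-worst}}T_{i,j}(n)\Big]\le\Lambda(n),
\qquad
\max\big\{\mathbb E[M(n)],\,R(n)\big\}\le U\Big(1+\frac1p\Big)\Lambda(n).
$$
*In particular, for fixed $U$, $C$ and $\boldsymbol\mu$, all three quantities are $O(\log n)$.*

### C. Proof of the Theorem

Fix $n\ge2$ and let $L:=32\log n/\Delta^2$. A slot $t\le n$ is **good** if

- **(G1)** each user selects a channel that it has already sensed more than $L$ times, and
- **(G2)** the inequalities (2) hold for all $i$ and $j$.

Otherwise it is **bad**. Slots $1,\dots,C$ are bad by (G1). Whether a slot is good is determined before its channel states are revealed. By (2) and the choice of $L$, in a good slot $t$,
$$
0\le g_j(i;t)-\mu_i<\Delta/2\qquad\text{whenever }T_{i,j}(t-1)>L. \tag{3}
$$

Let $B$ be the number of bad slots, and $N$ the number of good slots with a collision.

**Lemma 1 (Bad Slots).** $\mathbb E[B]\le\Lambda(n)$.

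*Proof.* User $j$ can select channel $i$ with $T_{i,j}(t-1)\le L$ at most $L+1$ times. So (G1) fails in at most $UC(L+1)$ slots. The expected number of slots $t>C$ in which (G2) fails is at most $UC\sum_{t\ge2}2t^{-3}\le UC$. ∎

**Lemma 2 (Same Rank, Same Channel).** *In a good slot, every user selects a $U$-best channel. If slots $t$ and $t+1$ are both good, a user who has the same rank in both selects the same channel in both.*

*Proof.* Fix a user and drop the subscript $j$. Suppose it has rank $w$ and selects channel $a$ in a good slot $t$. By (2), at least $U$ indices are at least $\mu_U$, so $g(a;t)\ge\mu_U$. Then (3) gives $\mu_a>\mu_U-\Delta/2$, so $a$ is $U$-best.

Now suppose that slot $t+1$ is good, and that the user still has rank $w$ and selects $a'$. We claim that *every index changes by less than $\Delta/2$ from slot $t$ to slot $t+1$.*

- By (3), the index of $a$ lies in $[\mu_a,\mu_a+\Delta/2)$ in both slots.
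- Any other channel has received no new sample, so its index changes by at most
$$
\sqrt{2\log(t+1)}-\sqrt{2\log t}\le\frac1t<\frac\Delta2 .
$$
Here we used that $\sqrt{2\log x}$ has derivative at most $1/x$ for $x\ge2$, and that $t>L>2/\Delta$ by (G1).

If every entry of a vector changes by less than $\Delta/2$, so does its $w$-th highest entry. Hence $|g(a';t+1)-g(a;t)|<\Delta/2$. By (3), both $g(a;t)-\mu_a$ and $g(a';t+1)-\mu_{a'}$ lie in $[0,\Delta/2)$, so they too differ by less than $\Delta/2$. It follows that $|\mu_{a'}-\mu_a|<\Delta$. Since $a$ is $U$-best, (1) forces $a'=a$. ∎

**Lemma 3 (Collisions in Good Slots).** $\mathbb E[N]\le\mathbb E[B]/p$.

*Proof.* Call a good slot $t$ with a collision *resolving* if its colliding users select, in slot $t+1$, channels that differ from one another and from the slot-$t$ channels of the non-colliding users. For $t=n$, let the policy run one more slot. Let $Z$ be the number of resolving slots. We show that $p\,\mathbb E[N]\le\mathbb E[Z]$ and $Z\le B$.

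Condition on the history up to and including the selections in slot $t$, and suppose that the slot is good and has $k\ge2$ colliding users. There are at most $U/2$ shared channels, and they are $U$-best by Lemma 2. With probability at least $\mu_U^{U/2}$ they are all free, in which case all $k$ users redraw.

Condition further on channel states for which this happens. All indices for slot $t+1$ are now fixed, so each of the $k$ users chooses independently and uniformly from its own list of $U$ distinct channels. Reveal these choices one at a time. The $m$-th must avoid at most $(U-k)+(m-1)$ channels, which leaves at least $k-m+1$ entries of its list. All $k$ choices succeed with probability at least $k!/U^k\ge U!/U^U$. Thus the slot is resolving with conditional probability at least $p$. Summing over $t$ gives $\mathbb E[Z]\ge p\,\mathbb E[N]$.

Next, consider a maximal run of consecutive good slots. Within it, non-colliding users keep their ranks and hence, by Lemma 2, their channels. So if a slot of the run is resolving or collision-free, the next slot of the run is collision-free. Each run therefore contains at most one resolving slot. Each run is also immediately preceded by a bad slot, because slot $1$ is bad. Hence $Z\le B$. ∎

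*Proof of the Theorem.* By Lemma 2, a user selects $U$-worst channels only in bad slots, and Lemma 1 gives the first bound.

In a good slot without a collision, the $U$ users occupy the $U$-best channels, one each. Such a slot adds nothing to $M(n)$. Given the selections, its expected throughput is $\sum_{k\le U}\mu_k$, so it adds nothing to the regret. Each of the other $B+N$ slots adds at most $U$ to either quantity. By Lemmas 1 and 3,
$$
\max\big\{\mathbb E[M(n)],R(n)\big\}\le U\,\mathbb E[B+N]\le U(1+1/p)\Lambda(n). \qquad\blacksquare
$$

*Remark 1 (Stronger feedback).* If collisions are also detected on busy channels, colliding users always redraw. The same proof then applies with $p=U!/U^U\ge e^{-U}$.

*Remark 2 (Individual gaps).* For $U\ge2$, let $\Delta_i:=\min_{k\le U,\,k\ne i}|\mu_i-\mu_k|$, and use the threshold $32\log n/\Delta_i^2$ for channel $i$ in (G1). Then (3) holds with $\Delta_i$ in place of $\Delta$. The proof of Lemma 2 again shows that $a$ and $a'$ are $U$-best, and it ends with $|\mu_a-\mu_{a'}|<\max(\Delta_a,\Delta_{a'})$, which forces $a=a'$. So the theorem also holds with $\Lambda(n)=U\sum_{i=1}^C(32\log n/\Delta_i^2+2)$.

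## IV. Conclusion

*Summary.* Under the gap condition (1), the logarithmic regret of $\rho^{\mathrm{RAND}}$ follows from one confidence estimate, the slow movement of the indices, and a count of free channels. The users need not agree on the order of the channels. It is enough that a user who keeps its rank rarely moves.

*Outlook.* Our collision and regret bounds are exponential in $U$ through the factor $1/p$. We have not tried to determine the best dependence on $U$, or to treat imperfect sensing or an unknown number of users.

## Appendix: The Indices Need Not Learn the Order

Let $T'(n)$ be the number of slots up to $n$ in which some user's indices order the top $U$ channels wrongly. Lemma 3 of [2] asserts that $\mathbb E[T'(n)]=O(\log n)$. We show that it grows linearly when $U=C=2$.

Take distinct $\mu_1,\mu_2\in(0,1)$. Break ties in favor of channel 1, and start users A and B at rank 1, as in [2]. Suppose both channels are free in slots $1,\dots,6$. While all samples equal 1, the channel with fewer samples has the higher index. The following history then occurs for one outcome of the redraws after slots 3, 5 and 6.

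| Slot | Ranks (A, B) | Channels (A, B) | A's sample counts afterwards | B's sample counts afterwards |
|---|---|---|---|---|
| 3 | 1, 1 | 1, 1 (collision) | 2, 1 | 2, 1 |
| 4 | 2, 1 | 1, 2 | 3, 1 | 2, 2 |
| 5 | 2, 1 | 1, 1 (collision) | 4, 1 | 3, 2 |
| 6 | 1, 1 | 2, 2 (collision) | 4, 2 | 3, 3 |
| 7 | 2, 2 | 1, 2 | 5, 2 | 3, 4 |

After slot 7, both users have rank 2. For each user, the channel it is not using has sample mean 1 and fewer samples than the channel it is using. The unused channel therefore has the strictly higher index, whatever is observed later, and is never selected again.

So the users never collide again, and they order the channels oppositely forever. One of them is wrong in every slot after slot 7, which gives
$$
\mathbb E[T'(n)]\ge\frac{(\mu_1\mu_2)^6}{64}\,(n-7).
$$
These slots cause no regret, since the users occupy both channels without colliding.
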